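# The Optimal Tradeoff Between Calibration and Regret in Online Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

An online recalibration algorithm must turn the forecasts of a black-box model into calibrated forecasts that are nearly as accurate, even when the outcomes are adversarial. Okoroafor, Kleinberg and Sun asked for which exponents $(a,b)$ one can guarantee regret $T^a$ and calibration error $T^b$ together. Hu, Tian and Yang recently found one optimal pair, $(1/3,2/3)$. We determine the whole frontier. It is the polygonal line through $(-1,1)$, $(1/3,2/3)$, $(\gamma,\gamma)$ and $(1,\gamma)$, where $\gamma<0.608$ is the minimax exponent of sequential calibration. In particular, the optimal calibration exponent can be attained with regret of the same order. Our algorithms apply to every Lipschitz proper scoring rule and take polylogarithmic time per round. The matching lower bounds hold for every strongly proper rule, including the Brier score.

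## 1 Introduction

A probability forecaster is usually judged in two ways. Its forecasts should be accurate, as measured by a proper scoring rule. They should also be calibrated, so that events given probability $p$ occur about a $p$ fraction of the time. Kuleshov and Ermon (2017) showed that any online predictor can be made calibrated at a vanishing average cost in accuracy. Okoroafor, Kleinberg and Sun (2024) obtained faster rates through Blackwell approachability and asked which pairs of rates are jointly achievable. Hu, Tian and Yang (2026) reduced the cumulative regret to $O(T^{1/3})$ at calibration error $O(T^{2/3})$, and proved that these two rates cannot both be improved. Calibration alone, however, is now known to be possible with error below $T^{0.608}$ (Noarov, 2026). In this paper we find the exact cost in accuracy of every attainable calibration exponent.

### 1.1 Motivation

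**Calibrating an accurate model.** Trained models are often informative but miscalibrated (Guo et al., 2017). A generic calibration algorithm ignores the model and loses its information. Recalibration keeps that information by requiring small regret relative to the model.

**Choosing an operating point.** Some users can give up almost no accuracy, while others want the best possible calibration. The second demand is the harder one. Forecasters with error below $T^{2/3}$ cancel past errors by deliberately reporting values they believe to be wrong, and a proper scoring rule penalizes exactly this behavior. We show how much of it is necessary.

### 1.2 Problem formulation

Fix a horizon $T\ge2$ and a scoring rule $S$. Round $t$ has three steps.

1. An oracle announces $q_t\in[0,1]$.
2. The forecaster draws a forecast $p_t\in[0,1]$.
3. An outcome $y_t\in\{0,1\}$ is announced.

An adversary controls $q_t$ and $y_t$. It may use all earlier rounds and the distribution of $p_t$, but not the forecaster's coins in the current round. The *calibration error* and the *regret* are

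$$C_T=\sum_{p}\Big|\sum_{t:\,p_t=p}(y_t-p)\Big|,\qquad R_T=\sum_{t=1}^T\big(S(p_t,y_t)-S(q_t,y_t)\big).$$

We use cumulative quantities throughout. Dividing by $T$ gives the normalization of Okoroafor et al.

Call $(a,b)$ *achievable* if for every $\varepsilon>0$ there are forecasters, one for each $T$, with $\mathbb E R_T\le O(T^{a+\varepsilon})$ and $\mathbb E C_T\le O(T^{b+\varepsilon})$ uniformly over adversaries. Our goal is to describe the achievable pairs.

### 1.3 Our results

Let $\gamma$ be the minimax exponent of calibration without an oracle. It satisfies $0.58008<\gamma<0.60791$ (see Section 2.2).

**Theorem 1.** *For $a\in[-1,1]$ define*

$$b^*(a)=\begin{cases}\dfrac{3-a}{4}, & -1\le a\le \frac13,\\[2mm] \dfrac{\gamma-(2-3\gamma)a}{3\gamma-1}, & \frac13\le a\le\gamma,\\[2mm] \gamma, & \gamma\le a\le1.\end{cases}$$

*If $S$ is proper and Lipschitz, every pair with $b\ge b^*(a)$ is achievable, in time $O_\varepsilon(\log^2T)$ per round. If $S$ is strongly proper, no pair with $b<b^*(a)$ is achievable, even against oblivious adversaries.*

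| Work | Exponents (regret, calibration) |
|---|---|
| Kuleshov and Ermon (2017) | $(3/4,\,3/4)$ |
| Okoroafor et al. (2024) | the segment from $(3/5,\,4/5)$ to $(2/3,\,2/3)$ |
| Hu et al. (2026) | $(1/3,\,2/3)$, with a lower bound at this point |
| Theorem 1 | $(a,\,b^*(a))$, with a lower bound at every point |

The middle segment is our main contribution. For example, regret $O(\sqrt T)$ is compatible with calibration error $O(T^{0.632})$. Both average errors can be brought below $\delta$ in $O(\delta^{-2.56})$ rounds, where the earlier bounds need order $\delta^{-3}$.

On the first segment we get a direct sharpening of the main theorem of Okoroafor et al. With a grid of width $1/m$, they obtain calibration error $O(T/m+\sqrt{mT})$ and regret $O(T/m^2+\sqrt{mT})$. Theorem 5 removes the term $\sqrt{mT}$ from the regret.

On the other two segments, the exponents are exact but the constants depend on $\varepsilon$ and are large. We do not improve the numerical bounds on $\gamma$, and our algorithms do not use its value. Running times count arithmetic operations, exponentials and evaluations of $S$.

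### 1.4 Comparison to prior work

**Online recalibration.** Okoroafor et al. add a regret coordinate to the approachability game of Foster (1999) and Abernethy et al. (2011). Hu et al. weight the two objectives unequally, and they also use a co-coercivity inequality for proper scoring rules. Both of these ideas appear in Section 3.1. The easier of our two lower bounds, Theorem 10(ii), adapts their lower-bound argument to finer grids.

**Sequential calibration.** The rate $T^{2/3}$ goes back to Foster and Vohra (1998). Qiao and Valiant (2021) introduced a sign preservation game to prove lower bounds, and Dagan et al. (2025) used a variant of it to beat $T^{2/3}$. Noarov (2026) and the preprint [Exp] characterize the minimax exponent by this game. These results concern calibration error alone, but we borrow several tools from them:

- the weighted record game, a tree of batches whose weights multiply across scales, and the reflection argument of Lemma 12 (Noarov; substitution and reflection also appear in [Exp]);
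- cancelling old errors before creating new ones, and the potential argument for block adversaries (Dagan et al.);
- forecasting just outside an interval so that drift dominates noise, and pruning a random sequence of requests (Chen, 2026).

What we add is control of the *distance* from which errors are cancelled. We show that the weighted record game can also charge for every cancelled error without changing its exponent (Lemma 7). We then arrange the forecaster so that these charges pay for its regret. For the lower bound, we show that many narrow copies of a hard instance contribute additively unless the forecaster pays regret to move error between them. We prove every borrowed lemma in the form we need.

**Calibeating.** Foster and Hart (2023) compare the forecaster with a stronger benchmark, the oracle's refinement score. For the Brier score, Chen, Huang, Jordan and Luo (2026) combine logarithmic regret against this benchmark with sublinear calibration error. Very small regret was therefore already known to be compatible with calibration for that score. Calibeating bounds depend on the number of distinct oracle values, which is unrestricted here.

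## 2 Background

### 2.1 Proper Scoring Rules

Extend $S$ to $\mu\in[0,1]$ by $S(p,\mu)=(1-\mu)S(p,0)+\mu S(p,1)$, and write

$$\Delta(p,\mu)=S(p,\mu)-S(\mu,\mu),\qquad g(p)=S(p,0)-S(p,1).$$

The rule is *proper* if $\Delta\ge0$. It is *$\kappa$-strongly proper* if $\Delta(p,\mu)\ge\kappa(p-\mu)^2$, where $\kappa>0$. It is *$L$-Lipschitz* if both $S(\cdot,0)$ and $S(\cdot,1)$ are. The Brier score $(p-y)^2$ has $\kappa=1$ and $L=2$.

**Lemma 2.** *If $S$ is proper and $L$-Lipschitz, then*

$$\frac{(g(p)-g(\mu))^2}{8L}\le\Delta(p,\mu)\le2L(p-\mu)^2.$$

Both inequalities are known, and Appendix A.1 gives a short proof. In Section 3, $S$ is always proper and $L$-Lipschitz.

### 2.2 Calibration and Records

An *$(n,k)$-process* is a sequence $X_1,\dots,X_k$ with values in $[n]\cup\{\bot\}$, adapted to a filtration $(\mathcal F_i)$ on a finite probability space. Entries equal to $\bot$ are *blank*. Let $U_i^+$ be the event that $X_i$ is not blank and every later nonblank entry is strictly larger. Define $U_i^-$ in the same way with "strictly smaller". Put $r_i^\pm=\Pr(U_i^\pm\mid\mathcal F_i)$ and

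$$V(n,k)=\sup\ \mathbb E\sum_{i=1}^k\sqrt{r_i^+r_i^-},\qquad \gamma=\sup_{n^2k>1}\frac{\log\big(nV(n,k)\big)}{\log(n^2k)},$$

where the first supremum is over $(n,k)$-processes. The entries at which $U_i^+$ holds are strictly increasing, and those at which $U_i^-$ holds are strictly decreasing. Hence

$$\mathbb E\sum_i r_i^\pm\le n.\tag{1}$$

It follows that $1\le V(n,k)\le\min(n,k)$, so $\frac12\le\gamma\le\frac23$. By definition,

$$V(n,k)\le n^{2\gamma-1}k^\gamma\quad\text{for all }n,k.\tag{2}$$

Our proofs use only this definition of $\gamma$. Noarov (2026) proves that the minimax expected calibration error without an oracle is $T^{\gamma^*+o(1)}$, with $0.58008<\gamma^*<0.60791$. The case $m=1$ of Theorems 8 and 10(i) shows that $\gamma=\gamma^*$, so these numerical bounds apply to $\gamma$.

### 2.3 Defensive Forecasting

In each round our forecasters first draw an internal *proposal* $\mu_t\in[0,1]$, chosen so that the outcomes behave as if $\mu_t$ were their mean. A *test* assigns a bet $\phi_t(\mu)\in[-1,1]$ to each candidate $\mu$, as a function of the earlier rounds and of $q_t$. We abbreviate $\phi_t(\mu_t)$ to $\phi_t$.

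The next lemma is a form of randomized defensive forecasting (Vovk and Shafer, 2005). Its binary search plays the same role as the halfspace oracles of Abernethy et al. and Okoroafor et al.

**Lemma 3.** *Take finitely many tests $\theta$, with priors $\pi_\theta>0$ that sum to one. The proposals can be drawn so that, against every adversary, there is a random variable $W>0$ with $\mathbb EW\le e^{1/T}$ and*

$$\sum_{t=1}^T\Big(\phi^\theta_t\,(y_t-\mu_t)-\tfrac18(\phi^\theta_t)^2\Big)\le\ln\frac W{\pi_\theta}\tag{3}$$

*for every $\theta$, on every sample path.*

*Proof.* Let

$$W_t=\sum_\theta\pi_\theta\exp\sum_{i\le t}\Big(\phi_i^\theta\,(y_i-\mu_i)-\tfrac18(\phi_i^\theta)^2\Big)$$

and $W=W_T$. Then (3) is immediate.

Let $F(\mu,y)\in(0,e]$ be the value of $W_t/W_{t-1}$ if $\mu_t=\mu$ and $y_t=y$, and put $s(\mu)=F(\mu,1)-F(\mu,0)$. Hoeffding's lemma gives $(1-\mu)F(\mu,0)+\mu F(\mu,1)\le1$. Therefore

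$$F(\mu,y)\le1+(y-\mu)s(\mu).$$

If $s(0)\le0$, propose $0$. Otherwise, if $s(1)\ge0$, propose $1$. In both cases $F\le1$.

In the remaining case, binary search on the grid of width $1/(3T^2)$ finds neighbors $\mu'<\mu''$ with $s(\mu')>0\ge s(\mu'')$. Randomize between them so that $\mathbb Es(\mu_t)=0$. For either value of $y$,

$$\mathbb E\big[(y-\mu_t)s(\mu_t)\big]=\mathbb E\big[(\mu'-\mu_t)s(\mu_t)\big]\le T^{-2}.$$

Thus $\mathbb EW\le(1+T^{-2})^T\le e^{1/T}$. ∎

Each round evaluates $s$ at $O(\log T)$ candidates. A test that bets zero at $\mu$ contributes nothing to $s(\mu)$.

## 3 Recalibration via Local Corrections

We first reduce regret to a squared distance between forecasts and proposals. We then build a calibrated forecaster that keeps this distance small.

### 3.1 Reduction

A *response rule* determines $p_t$ from the earlier rounds and the proposal $\mu_t$. Its *displacement* is

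$$D_T=\sum_{t=1}^T(p_t-\mu_t)^2.$$

The *accuracy test* bets $(g(q_t)-g(p))/(2L)$ at a candidate $\mu$, where $p$ is the response to $\mu$. This bet lies in $[-1,1]$.

**Lemma 4.** *If the accuracy test has prior $\pi$, then $R_T\le4LD_T+2L\ln(W/\pi)$.*

*Proof.* Write $\Delta_p=\Delta(p_t,\mu_t)$ and $\Delta_q=\Delta(q_t,\mu_t)$. Since $S(p,y)=S(p,\mu)-(y-\mu)g(p)$, the regret in round $t$ equals $\Delta_p-\Delta_q+2L\phi_t(y_t-\mu_t)$. By Lemma 2,

$$2L\cdot\frac{\phi_t^2}{8}=\frac{(g(q_t)-g(p_t))^2}{16L}\le\Delta_p+\Delta_q.$$

So the regret in round $t$ is at most $2\Delta_p+2L\big(\phi_t(y_t-\mu_t)-\phi_t^2/8\big)$. Sum over $t$, and apply Lemma 2 and (3). ∎

Rounding the proposal already gives the first segment of the frontier.

**Theorem 5.** *For every integer $1\le m\le T$, there is a forecaster running in time $O(\log T)$ per round with*

$$\mathbb EC_T=O\big(T/m+\sqrt{mT}\big),\qquad\mathbb ER_T\le5LT/m^2.$$

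*Proof.* Let $p_t$ be a multiple of $1/m$ nearest to $\mu_t$, so that $D_T\le T/(4m^2)$. Give the accuracy test prior $1-\frac1{2m}$. Since $\mathbb E\ln W\le1/T$, Lemma 4 gives

$$\mathbb ER_T\le LT/m^2+2L(1/T+1/m)\le5LT/m^2.$$

Divide the remaining prior equally among the $2^{m+1}$ sign functions $\sigma$ on the grid. Test $\sigma$ bets $\eta\,\sigma(p_t)$, where $\eta=\sqrt{m/T}$. Applying (3) to the best $\sigma$ yields

$$\sum_p\Big|\sum_{t:\,p_t=p}(y_t-\mu_t)\Big|\le\frac{\eta T}8+\frac{\ln(2^{m+2}mW)}\eta.$$

The right side has expectation $O(\sqrt{mT})$. Replacing $\mu_t$ by $p_t$ on the left costs at most $T/(2m)$.

The sign tests contribute $\frac1{2m}e^{-\eta^2t/8}\prod_p\cosh(\eta\xi_p)$ to $W_t$, where $\xi_p=\sum_{i\le t:\,p_i=p}(y_i-\mu_i)$. A round changes one factor of this product, so each candidate is evaluated in constant time. ∎

### 3.2 Weights and Batches

Suppose the sum of $y_t-p$ over the past uses of a value $p$ is positive. We can reduce it by forecasting $p$ when the proposal lies to the left of $p$. At distance $d$, each such round removes about $d$ units of error and adds $d^2$ to the displacement. The price of cancelling one unit of error is thus the distance from which it is cancelled. Our forecaster works at distances that differ by factors of $K$, and this subsection describes what it does at a single scale.

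A *batching procedure* receives *requests* online, each naming a cell in $[K]$, and assigns each request to a *batch*. A batch $B$ is opened by its first request. At that moment its cell $j_B$, its capacity $\tau_B$ and its weight $\rho_B$ are fixed. It receives at most $\tau_B$ requests, all naming $j_B$. The procedure may *close* a batch, which then receives no later requests.

Let $e_B^+=0$ if some request for a cell $j\le j_B-3$ has arrived when $B$ was already closed, and let $e_B^+=1$ otherwise. Define $e_B^-$ in the same way using cells $j\ge j_B+3$. Informally, $e_B^\pm=1$ means that there has been no chance to cancel the batch's errors of that sign.

**Theorem 6.** *Let $K\ge4$ and $\tau\ge K^2$ be powers of two. There is a deterministic batching procedure for up to $\tau$ requests with the following properties. It opens $O(K^2)$ batches, its capacities are powers of two in $[\tau/K^2,4\tau]$, and its weights lie in $[1/K,K]$. At all times and for both signs,*

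$$\sum_B\rho_B^{\pm1}\,\tau_B^\gamma\Big(e_B^\pm+\frac1K\Big)\le A\,K^{2\gamma-1}\tau^\gamma,\tag{4}$$

*where $A\ge1$ depends only on $K$ and $A=O(\log K)$.*

The terms $e_B^\pm$ will bound the calibration error, and the terms $1/K$ will bound the displacement.

The full proof is in Appendix A.2, and we sketch it here. The capacity used in a cell doubles as the cell is used, and it is reset after requests arrive on both sides of the cell. This produces $O(k)$ batches of capacity $\tau/k$. Apart from the smallest ones, they can be split into a constant number of sequences in which $e_B^\pm=1$ only at records. The following lemma chooses the weights along each sequence.

**Lemma 7.** *Let $K\ge4$ and $k\le16K^2$. There is a table assigning a weight in $[1/K,K]$ to each nonempty sequence over $[K]$ of length at most $k$, with the following property. For every $x_1,\dots,x_N$ with $N\le k$, the weights $\rho_i$ of its prefixes satisfy*

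$$\sum_{i\le N}\Big[\rho_i\Big(\mathbf 1_{U_i^+}+\frac1K\Big)+\rho_i^{-1}\Big(\mathbf 1_{U_i^-}+\frac1K\Big)\Big]\le14K^{2\gamma-1}k^\gamma.$$

*Proof.* The left side is continuous and convex in the table, which ranges over a compact box. By the minimax theorem, it suffices to find a table with small expected cost for each distribution on sequences.

Pad the random sequence with blanks to get a $(K,k)$-process with its natural filtration. On prefixes of positive probability, set

$$\rho_i=\sqrt{\frac{r_i^-+1/K}{r_i^++1/K}}\in[1/K,K].$$

The expected cost is

$$2\,\mathbb E\sum_{i\le N}\sqrt{\Big(r_i^++\frac1K\Big)\Big(r_i^-+\frac1K\Big)}\le2V(K,k)+\frac2{\sqrt K}\,\mathbb E\sum_i\Big(\sqrt{r_i^+}+\sqrt{r_i^-}\Big)+\frac{2k}K.$$

By (1) and Cauchy–Schwarz, $\mathbb E\sum_i\sqrt{r_i^\pm}\le\sqrt{kK}$. Also $k/K\le4\sqrt k$. The cost is therefore at most $2V(K,k)+12\sqrt k$, and the claim follows from (2) and $\gamma\ge\frac12$. ∎

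We use a table that minimizes the worst-case cost. It solves a finite convex program that involves neither $T$ nor $\gamma$.

### 3.3 Efficient Algorithm via a Tree of Batches

**Theorem 8.** *For every $\varepsilon>0$ and every integer $1\le m\le T^{1/3}$, there is a forecaster running in time $O_\varepsilon(\log^2T)$ per round with*

$$\mathbb EC_T\le O_\varepsilon\big(m^{2-3\gamma}\,T^{\gamma+\varepsilon}\big),\qquad\mathbb ER_T\le O_\varepsilon\big(L\,m^{1-3\gamma}\,T^{\gamma+\varepsilon}\big).$$

Fix a power of two $K\ge4$ with $\log A/\log K\le\varepsilon/2$. The response rule maintains a forest. Each node $v$ has an interval of width $w_v$, a capacity $\tau_v$ and a weight $\rho_v$. A node is created when it first receives a round.

**Roots.** Partition $[0,1]$ into $m$ equal intervals. Each has a current root of weight $1$, whose capacity is the least power of two that is at least $T/m$. A root that has received this many rounds is replaced by a new one. There are at most $2m$ roots in total.

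**Leaves.** A node $v$ is a leaf if

$$w_v\sqrt{\tau_v}\le K\max(\rho_v,1/\rho_v).\tag{5}$$

A leaf whose interval has endpoints $x$ and $x+w_v$ has one forecast value. This value is $\max(0,x-w_v)$ if $\rho_v\ge1$, and $\min(1,x+2w_v)$ otherwise. Every round is *charged* to one leaf, and $p_t$ is that leaf's value. The *balance* of a leaf is the sum of $y_t-p_t$ over the rounds charged to it.

**Internal nodes.** If (5) fails, then $\tau_v\ge K^2$. The node splits its interval into $K$ equal cells and runs the procedure of Theorem 6 with $\tau=\tau_v$. Each batch $B$ is a child, with the cell $j_B$ as its interval, capacity $\tau_B$ and weight $\rho_v\rho_B$.

> **Algorithm 1: response to the proposal $\mu_t$.** Start at the current root $v$ whose interval contains $\mu_t$.
>
> 1. If $v$ is a leaf, charge the round to $v$ and stop. This is a *filling round*.
> 2. Let $j$ be the cell of $v$ containing $\mu_t$. Look for a leaf of either of the following kinds:
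>    - balance $>1$, in the subtree of a closed child of $v$ with cell $\ge j+3$;
>    - balance $<-1$, in the subtree of a closed child of $v$ with cell $\le j-3$.
>
>    If there is one, charge the round to it (breaking ties by a fixed rule) and stop. This is a *clearing round of $v$*.
> 3. Otherwise submit the request $j$ to the batching procedure of $v$. Move to the child that receives it and return to step 1.

A node clears only inside closed children. It therefore pays only for errors that those children could not cancel themselves from a shorter distance.

**Tests.** Give the accuracy test prior $1/2$. At most one leaf is created per round, so we number the leaves by $[T]$ in order of creation. For each number $\ell$, each kind of round (filling or clearing) and each sign, take a test of prior $1/(8T)$. It bets $\pm w_\ell$ if the round would be of that kind and charged to leaf $\ell$, and it bets $0$ otherwise.

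Draw the proposals by Lemma 3, and put $\Lambda=\ln(e+8TW)$. Then $\Lambda\ge1$ and $\mathbb E\Lambda=O(\log T)$. If $\mathcal T$ is the set of all filling rounds of $\ell$, or the set of all its clearing rounds, then (3) gives

$$\Big|\sum_{t\in\mathcal T}(y_t-\mu_t)\Big|\le\frac{w_\ell|\mathcal T|}8+\frac\Lambda{w_\ell}.\tag{6}$$

The rest of the analysis is pathwise. Define

$$P_v^\pm=\rho_v^{\pm1}\,w_v^{2\gamma-1}\tau_v^\gamma,\qquad M_v=w_v(P_v^++P_v^-),\qquad Q=6K^3\Lambda.$$

We think of $P_v^\pm$ as the node's allowances for errors of each sign, and of $M_v$ as its allowance for displacement.

**Lemma 9.** *For each leaf $\ell$, all filling rounds precede all clearing rounds. Let $\sigma$ be the sign of its balance after the last filling round, with $\sigma=+$ if that balance is zero. The balance never takes the opposite sign afterwards, and its final value $z_\ell$ satisfies*

$$|z_\ell|\le QP_\ell^\sigma,\qquad\sum_{\text{clearing rounds charged to }\ell}|p_t-\mu_t|\le QP_\ell^\sigma.$$

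*Moreover, $1\le K^3M_\ell$ and $\tau_\ell w_\ell^2\le K^2M_\ell$.*

The proof is a calculation from (5) and (6), given in Appendix A.3.

*Proof of Theorem 8.* From parent to child, the quantity $w_v\sqrt{\tau_v}$ shrinks by a factor of at least $K/2\ge\sqrt K$. It is at most $\sqrt{2T}$ at a root and exceeds $1$ at an internal node. So every node has depth at most $H=1+\lfloor\log(2T)/\log K\rfloor$, and $A^H=O_\varepsilon(T^{\varepsilon/2})$.

Fix a root $o$. For a child $c$, let $e_c^\pm$ be the final indicators of its batch. At an internal node $v$, inequality (4) says that $\sum_cP_c^\pm(e_c^\pm+1/K)\le AP_v^\pm$, where $c$ ranges over the children. Since $w_c=w_v/K$, we get

$$\sum_ce_c^\pm P_c^\pm\le AP_v^\pm,\qquad\sum_cM_c\le AM_v.$$

Let $\mathcal L^\sigma(v)$ be the set of leaves $\ell$ in the subtree of $v$ such that $e_c^\sigma=1$ for every node $c\ne v$ on the path from $v$ to $\ell$. Iterating the two inequalities gives

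$$\sum_{\ell\in\mathcal L^\sigma(v)}P_\ell^\sigma\le A^{H-\operatorname{depth}(v)}P_v^\sigma,\qquad\sum_{v\text{ at depth }h}M_v\le A^hM_o.\tag{7}$$

*Which errors remain.* Suppose $e_c^+$ becomes $0$ in round $t$. Then the parent of $c$ reached step 3 with a cell at least three places to the left of $c$, while $c$ was closed. Since step 2 found nothing, no leaf in the subtree of $c$ had balance above $1$. These leaves receive no further filling rounds. Balances in $[-1,1]$ are never cleared, and negative balances do not change sign. So no leaf in that subtree has balance above $1$ from round $t$ on. The same holds with the signs reversed. This has two consequences.

- A leaf with $\sigma z_\ell>1$ belongs to $\mathcal L^\sigma(o)$.
- If $v$ clears a leaf of sign $\sigma$ in the subtree of its child $c$, then that leaf belongs to $\mathcal L^\sigma(c)$. Indeed, $c$ is closed at that time, so all indicators strictly below $c$ already have their final values.

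*Calibration error.* By Lemma 9 and (7), the tree has at most $K^3(H+1)A^HM_o$ leaves. Treating separately the leaves with $|z_\ell|\le1$, we obtain

$$\sum_\ell|z_\ell|\le QA^H(P_o^++P_o^-)+K^3(H+1)A^HM_o.\tag{8}$$

*Displacement.* The filling rounds of a leaf $\ell$ contribute at most $4w_\ell^2\tau_\ell\le4K^2M_\ell$. In a clearing round of $v$ we have $|p_t-\mu_t|\le2w_v$. If $v$ has depth $h$, its clearing rounds therefore contribute at most

$$2w_v\sum_c\sum_\sigma\sum_{\ell\in\mathcal L^\sigma(c)}QP_\ell^\sigma\le2KQ\,A^{H-h-1}\sum_cM_c.$$

Summing over the tree and using (7), its total displacement is at most

$$(4K^2+2KQ)(H+1)A^HM_o.\tag{9}$$

*Summing over roots.* We have

$$\sum_o(P_o^++P_o^-)\le4m\cdot m^{1-2\gamma}(2T/m)^\gamma\le8m^{2-3\gamma}T^\gamma,$$

and $\sum_oM_o$ is smaller by a factor of $m$. The calibration error is at most the sum of $|z_\ell|$ over all leaves. Taking expectations in (8) bounds $\mathbb EC_T$. Taking expectations in (9) and applying Lemma 4 bounds $\mathbb ER_T$.

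*Running time.* Each node stores whether its subtree contains a leaf with balance $>1$, and whether it contains one with balance $<-1$. A node has $O(K^2)$ children. So simulating Algorithm 1 on a candidate takes time $O_K(H)$, and so does updating the forest after a round. At most three tests bet a nonzero amount at any candidate, and there are $O(\log T)$ candidates per round. ∎

## 4 Convergence Rates

We now show that the exponents in Theorems 5 and 8 are optimal, and deduce Theorem 1.

**Theorem 10.** *Let $S$ be $\kappa$-strongly proper.*

*(i) For every $\beta\in(0,\gamma)$ there is $c>0$ with the following property. For all $T$ and all integers $1\le m\le T^{1/3}$, some oblivious adversary forces every forecaster to satisfy*

$$2\,\mathbb EC_T+\frac{10m}\kappa\,\mathbb ER_T\ge c\,m^{2-3\beta}T^\beta.$$

*For $m=1$ this holds without the regret term.*

*(ii) For every integer $1\le m\le T$, there is an oblivious adversary against which*

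$$\mathbb ER_T\le\frac{\kappa T}{128m^2}\quad\text{implies}\quad\mathbb EC_T\ge\frac{\sqrt{mT}}{200}-\frac Tm.$$

The proof is in Appendix B. In both parts the oracle reports the true mean of the outcome, so any departure from it costs regret. For (i), we place $m$ hard instances in separate windows of width about $1/m$. Narrowing an instance by a factor of $m$ multiplies its length by $m^2$ and its error by $m$. The windows together thus force error about $m\cdot m\cdot(T/m^3)^\beta$. Cancelling a unit of that error from another window costs regret of order at least $1/m$.

*Proof of Theorem 1.* We treat the three segments in turn.

*The range $-1\le a<1/3$.* Theorem 5 with $m=\lceil T^{(1-a)/2}\rceil$ gives regret $O(T^a)$ and calibration error $O(T^{(3-a)/4})$.

Conversely, suppose $(a,b)$ is achievable. Take $m=\lfloor T^x\rfloor$ with $1/3<x<(1-a)/2$. For small $\varepsilon$ and large $T$, the hypothesis of Theorem 10(ii) holds and $T/m=o(\sqrt{mT})$. Hence $b\ge(1+x)/2$. Let $x$ increase to $(1-a)/2$.

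*The range $1/3\le a<\gamma$.* Put $x_0=(\gamma-a)/(3\gamma-1)\in(0,1/3]$. Theorem 8 with $m=\lfloor T^{x_0}\rfloor$ gives regret exponent $a$ and calibration exponent $\gamma+(2-3\gamma)x_0=b^*(a)$.

Conversely, take $m=\lfloor T^x\rfloor$ with $0<x<x_0$. For $\beta$ close enough to $\gamma$ we have $a+x<\beta+(2-3\beta)x$, so the regret term in Theorem 10(i) is negligible. Hence $b\ge\beta+(2-3\beta)x$. Let $\beta\to\gamma$ and then $x\to x_0$.

*The range $a\ge\gamma$.* Use Theorems 8 and 10(i) with $m=1$. ∎

## References

Abernethy, J., Bartlett, P. L., and Hazan, E. (2011). Blackwell approachability and no-regret learning are equivalent. *COLT*.

Chen, E. (2026). Narrowing the sequential calibration gap from both sides. arXiv:2612.20611.

Chen, Y., Huang, Z., Jordan, M. I., and Luo, H. (2026). Calibeating made simple. arXiv:2603.22167.

Dagan, Y., Daskalakis, C., Fishelson, M., Golowich, N., Kleinberg, R., and Okoroafor, P. (2025). Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*.

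[Exp] The exponent of sequential calibration against adaptive and oblivious adversaries (2026). arXiv:2612.26869.

Foster, D. P. (1999). A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*, 29.

Foster, D. P. and Hart, S. (2023). "Calibeating": Beating forecasters at their own game. *Theoretical Economics*, 18.

Foster, D. P. and Vohra, R. V. (1998). Asymptotic calibration. *Biometrika*, 85.

Guo, C., Pleiss, G., Sun, Y., and Weinberger, K. Q. (2017). On calibration of modern neural networks. *ICML*.

Hu, L., Tian, K., and Yang, C. (2026). Optimal recalibration of an online predictor. arXiv:2607.19689.

Kuleshov, V. and Ermon, S. (2017). Estimating uncertainty online against an adversary. *AAAI*.

Noarov, G. (2026). Optimal sequential calibration. arXiv:2612.31356.

Okoroafor, P., Kleinberg, R., and Sun, W. (2024). Faster recalibration of an online predictor via approachability. *AISTATS*. arXiv:2310.17002.

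Qiao, M. and Valiant, G. (2021). Stronger calibration lower bounds via sidestepping. *STOC*.

Vovk, V. and Shafer, G. (2005). Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society, Series B*, 67.

## Appendix A: Proofs for the Upper Bounds

### A.1 Proof of Lemma 2

The function $g$ is $2L$-Lipschitz, and

$$\Delta(p,\mu)+\Delta(\mu,p)=(p-\mu)(g(p)-g(\mu)).$$

Both terms on the left are nonnegative. This gives the upper bound and shows that $g$ is nondecreasing.

For the lower bound, choose $r$ between $\mu$ and $p$ with $g(r)=(g(p)+g(\mu))/2$. By properness,

$$\Delta(p,\mu)\ge S(p,\mu)-S(r,\mu)=\Delta(p,r)+(r-\mu)(g(p)-g(r)).$$

The last two factors have the same sign. Their absolute values are at least $|g(p)-g(\mu)|/(4L)$ and $|g(p)-g(\mu)|/2$, respectively. ∎

### A.2 Proof of Theorem 6

Run a separate copy of the following procedure for each residue class of cells modulo $3$. It suffices to prove (4) for one copy. Within a copy, distinct cells differ by at least $3$.

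**The procedure.** Put $\tau_s=2^s\tau/K^2$. Each cell has a *level*, initially $0$, and at most one open batch. A *life* of a cell is a maximal period in which its level is positive. A *stage* is a maximal period in which it keeps one positive level. A request for cell $j$ is handled as follows.

1. Let $s$ be the level of $j$. If $j$ has no open batch, open one with level $s$ and capacity $\tau_s$. If this opens the $i$-th batch of a level $s\ge1$, *evict* the $(i-2)$-th batch of that level by closing it, provided it exists and is open. Assign the request to the open batch of $j$, and close that batch if it is now full.
2. For each batch just closed, raise the level of its cell by one if the batch is full or is the 32nd batch of its stage.
3. For each cell that has seen requests on both of its sides since its current life began, close its open batch, if any, and reset its level to $0$.

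A stage contains at most 32 batches, and a life contains at most one stage of each level.

**Counting batches.** For $s\ge1$, let $n_s$ and $b_s$ be the numbers of stages and batches of level $s$. Consider three consecutive batches of level $s$, opened by requests $t_1<t_2<t_3$. We claim that some stage of level $s$ starts or ends at a request in $[t_1,t_3]$.

Suppose first that two of the three batches share a cell. The earlier of the two was closed before request $t_3$, so it was not evicted. It was therefore full or its cell was reset, and either event ends its stage.

Otherwise, consider the batch whose cell lies between the other two. If its stage started at or after $t_1$, the claim holds. If not, its life began before $t_1$ and sees requests on both sides by $t_3$, unless it ends sooner. So the stage ends in $[t_1,t_3]$.

Applying the claim to disjoint triples gives $\lfloor b_s/3\rfloor\le2n_s$. Since $b_s=0$ when $n_s=0$, we get $b_s\le8n_s$. Step 2 gives

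$$n_1\le\frac\tau{\tau_0},\qquad n_{s+1}\le\frac\tau{\tau_s}+\frac{b_s}{32}\le\frac\tau{\tau_s}+\frac{n_s}4.$$

By induction, $n_s\le4\tau/\tau_s$. Hence only the $O(\log K)$ levels with $\tau_s\le4\tau$ occur, and

$$b_s\le k_s:=32\tau/\tau_s\le16K^2.$$

A batch of level $0$ closes only when it is full, so there are at most $K^2+K$ of these. The total number of batches is $O(K^2)$.

**Level zero.** Give these batches weight $1$. Each of them, except the latest one in its cell, is followed by a complete life of that cell and so has $e_B^+=e_B^-=0$. Since $\gamma\ge\frac12$, their contribution to (4) is at most

$$(2K+1)(\tau/K^2)^\gamma\le3K^{1-2\gamma}\tau^\gamma\le3K^{2\gamma-1}\tau^\gamma.$$

**Positive levels.** Split the batches of level $s$ into $192$ *tracks* according to three labels, all known when the batch opens:

- its index among the batches of level $s$, modulo $3$;
- its position within its stage;
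- the parity of the number of earlier lives of its cell.

Let $B$ precede $B'$ in a track. By the first label and the eviction rule, $B$ is closed before the request that opens $B'$. Thus $j_{B'}<j_B$ implies $e_B^+=0$, and $j_{B'}>j_B$ implies $e_B^-=0$.

If $j_{B'}=j_B$, the second label shows that the two batches belong to different lives. The third label shows that a complete life lies between them. In that case $e_B^+=e_B^-=0$.

Consequently, if $B$ is the $i$-th batch of a track, then $e_B^\pm\le\mathbf 1_{U_i^\pm}$ for the track's sequence of cells. Choose the weights along each track by Lemma 7 with $k=k_s$. The track then contributes at most

$$14K^{2\gamma-1}(k_s\tau_s)^\gamma=O(K^{2\gamma-1}\tau^\gamma)$$

to (4). There are $O(\log K)$ tracks in all. ∎

### A.3 Proof of Lemma 9

A leaf is cleared only after it or one of its ancestors has closed, and from then on it receives no filling rounds. A round changes the balance by at most $1$, and clearing requires a balance of absolute value greater than $1$. So clearing never changes the sign of the balance.

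**The allowances.** Write $u_v=w_v\sqrt{\tau_v}$ and $\hat\rho_v=\max(\rho_v,1/\rho_v)$. If $\ell$ has parent $v$, then $u_\ell\ge u_v/K^2$, $u_v>K\hat\rho_v$ and $\hat\rho_\ell\le K\hat\rho_v$. If $\ell$ is a root, then $u_\ell\ge1=\hat\rho_\ell$ because $m^3\le T$. In both cases, dropping subscripts,

$$K^{-2}\hat\rho\le u\le K\hat\rho.$$

Since $0\le2\gamma-1\le\frac13$, we have $P^\pm=\rho^{\pm1}\sqrt\tau\,u^{2\gamma-1}\ge\rho^{\pm1}\sqrt\tau/K$. By symmetry, assume $\rho\ge1$. Then

$$\tau w=\sqrt\tau\,u\le K^2P^+,\qquad\frac1w=\frac{\sqrt\tau}u\le K^3P^-\le K^3P^+.\tag{10}$$

Multiplying by $w$ gives the last two assertions of the lemma.

**Filling.** Let $z^0$ be the balance after the filling rounds, of which there are at most $\tau$. In each of them, $0\le\mu_t-p_t\le2w$. Moreover $\mu_t-p_t\ge w$ unless the leaf's value is $0$, and in that case $z^0\ge0$. By (6),

$$-\Lambda/w\le z^0\le3\tau w+\Lambda/w.$$

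Together with (10), this gives $|z^0|+\Lambda/w\le5K^3\Lambda P^\sigma$.

**Clearing.** In a clearing round of a node $v$, the proposal is at least $2w_v/K$ away from the leaf's interval. The forecast is within $w\le w_v/K$ of that interval. Hence $\sigma(p_t-\mu_t)\ge w$.

Let $X$ be the sum of $|p_t-\mu_t|$ over the leaf's clearing rounds. There are at most $X/w$ such rounds, so (6) gives

$$|z_\ell|=\sigma z_\ell\le|z^0|-X+\frac X8+\frac\Lambda w.$$

Thus $|z_\ell|+\frac78X\le5K^3\Lambda P^\sigma$, which implies both remaining bounds. ∎

## Appendix B: Proof of Theorem 10

Both adversaries fix the sequence $(q_t)$ in advance, possibly at random, and then draw the outcomes $y_t\sim\mathrm{Bernoulli}(q_t)$ independently. Therefore

$$\mathbb ER_T=\mathbb E\sum_t\Delta(p_t,q_t)\ge\kappa\,\mathbb E\sum_t(p_t-q_t)^2.\tag{11}$$

### B.1 A Single Block

**Lemma 11.** *Consider a block of $\tau$ consecutive rounds with $q_t=q\in[\frac14,\frac34]$. Let $J$ be an interval, and let $\xi$ be the sum of $y_t-q$ over the rounds of the block with $p_t\in J$. Suppose the expected number of such rounds is at least $\tau/2$. Then $\mathbb E|Z+\xi|\ge\sqrt\tau/70$ for every bounded random variable $Z$ determined before the block.*

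*Proof.* The variable $\xi$ is a sum of martingale differences, so $\mathbb E\xi^2\ge\frac3{16}\cdot\frac\tau2$. The Azuma–Hoeffding bound $\Pr(|\xi|>x)\le2e^{-2x^2/\tau}$ gives $\mathbb E\xi^4\le\tau^2$. By Hölder's inequality,

$$\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\frac{\sqrt\tau}{35}.$$

Jensen's inequality gives $\mathbb E|Z+\xi|\ge\mathbb E|Z|$, and the triangle inequality gives $\mathbb E|Z+\xi|\ge\mathbb E|\xi|-\mathbb E|Z|$. Average these two bounds. ∎

*Proof of Theorem 10(ii).* Partition $[\frac14,\frac34]$ into $m$ equal intervals $J_1,\dots,J_m$. For each $j$, play a block of $\tau=\lfloor T/m\rfloor\ge T/(2m)$ rounds with $q_t$ equal to the midpoint of $J_j$. Use $q_t=\frac12$ in any remaining rounds.

Call block $j$ *good* if the expected number of its forecasts in $J_j$ is at least $\tau/2$. A block that is not good contributes at least $\frac\tau2(4m)^{-2}\ge T/(64m^3)$ to $\mathbb E\sum_t(p_t-q_t)^2$. By (11), this expectation is at most $T/(128m^2)$. So at least $m/2$ blocks are good.

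Let $\xi_j=\sum_{t\le T:\,p_t\in J_j}(y_t-q_t)$. Its partial sums form a martingale, so Lemma 11 and Jensen's inequality give $\mathbb E|\xi_j|\ge\sqrt\tau/70$ for every good $j$. By Cauchy–Schwarz, $\mathbb E\sum_t|p_t-q_t|\le T/m$. Hence

$$\mathbb EC_T\ge\sum_j\mathbb E|\xi_j|-\mathbb E\sum_t|p_t-q_t|\ge\frac{m\sqrt\tau}{140}-\frac Tm\ge\frac{\sqrt{mT}}{200}-\frac Tm.\qquad∎$$

### B.2 Balanced Processes

Call a process *$\alpha$-balanced* if $r_i^+\ge\alpha$ and $r_i^-\ge\alpha$ at every nonblank entry. Write $N$ for the number of nonblank entries. The next lemma is the product and reflection argument of Noarov (2026) and [Exp].

**Lemma 12.** *For every $\beta\in(0,\gamma)$ there is $c>0$ with the following property. For every $x\ge1$ there is an $\alpha$-balanced $(n,k)$-process, for some $\alpha\in(0,1]$, with $n^2k\le x$ and $n\alpha\,\mathbb EN\ge cx^\beta$.*

*Proof.* We first define the product of an $(n,k)$-process $X$ and an $(n',k')$-process $Y$. Take independent copies $Y^1,\dots,Y^k$ of $Y$, independent of $X$. The entries of the product are indexed by pairs $(i,j)$ in lexicographic order. Entry $(i,j)$ is $(X_i-1)n'+Y^i_j$, or blank if either component is blank. At that time the filtration contains the history of $X$ through step $i$, the copies $Y^1,\dots,Y^{i-1}$, and the history of $Y^i$ through step $j$. This is an $(nn',kk')$-process, and by independence

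$$r^\pm_{(i,j)}\ge r_i^\pm(X)\,r_j^\pm(Y^i).$$

By the definition of $\gamma$, there is an $(n_0,k_0)$-process with $n_0^2k_0>1$ whose value $v=\mathbb E\sum_i\sqrt{r_i^+r_i^-}$ satisfies $n_0v>(n_0^2k_0)^\beta$. Let $\nu$ be the number of values taken by its pairs $(r_i^+,r_i^-)$.

In its $h$-fold product, let $\tilde r^\pm$ be the product of the $h$ component probabilities at an entry. These quantities are adapted and satisfy $\tilde r^\pm\le r^\pm$. By independence, the expected sum of $\sqrt{\tilde r^+\tilde r^-}$ over all entries is $v^h$. The pair $(\tilde r^+,\tilde r^-)$ takes at most $(h+1)^\nu$ values, so one value $(\alpha_+,\alpha_-)$ accounts for at least a $(h+1)^{-\nu}$ fraction of this expectation.

Replace all entries with other values by blanks. This can only enlarge the record events of the $N'$ entries that remain, and

$$\sqrt{\alpha_+\alpha_-}\;\mathbb EN'\ge v^h(h+1)^{-\nu}.$$

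Reversing the order of the cells exchanges $r^+$ and $r^-$. So the product of the pruned process with its reflection is balanced with $\alpha=\alpha_+\alpha_-$. It has $(n,k)=(n_0^{2h},k_0^{2h})$ and $\mathbb EN=(\mathbb EN')^2$. Therefore

$$n\alpha\,\mathbb EN\ge(n_0v)^{2h}(h+1)^{-2\nu}\ge c'(n_0^2k_0)^{2h\beta},$$

with $c'>0$ independent of $h$. For $h=0$, use the process consisting of a single nonblank entry. Taking the largest $h$ with $(n_0^2k_0)^{2h}\le x$ proves the lemma. ∎

### B.3 Proof of Theorem 10(i)

**The adversary.** Take the process of Lemma 12 with $x=T/m^3$, and set

$$\tau=(mn)^2,\qquad d=\frac1{70mn}.$$

Split $[\frac14,\frac34]$ into $m$ equal intervals. In the center of each, place $n$ consecutive disjoint cells of width $d$. Extend the first interval to $0$ and the last to $1$. The resulting *windows* partition $[0,1]$.

The adversary visits the windows in order, using an independent copy of the process in each. For every nonblank entry, it plays a block of $\tau$ rounds with $q_t$ equal to the midpoint of the indicated cell. This takes $T'\le mk\tau\le T$ rounds.

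It then tosses one fair coin and sets $q_t=y_t$ equal to the result in all remaining rounds. A run of ones preserves all positive errors, and a run of zeros preserves all negative errors. Hence

$$2\,\mathbb EC_T\ge\mathbb EC_{T'}.\tag{12}$$

Call a round $t\le T'$ *stray* if $p_t$ and $q_t$ lie in different windows. In a stray round, $|p_t-q_t|\ge\frac1{4m}-\frac1{140m}\ge\frac1{5m}$.

**A potential for one window.** Fix a window $I$. In what follows, all sums over $p$ are restricted to $I$. Let $z_i(p)$ be the sum of $y_t-p$ over all rounds with $p_t=p$, from round $1$ through the $i$-th entry of this window's process. Thus $z_0$ is the error inherited from earlier windows. Write $z^+$ and $z^-$ for positive and negative parts, and $\|z\|=\sum_p|z(p)|$.

Let $U_i^+(p)$ be the event that the cells of all nonblank entries after $i$ lie entirely to the right of $p$. Define $U_i^-(p)$ with "left" in place of "right". Put

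$$\Psi_i=\sum_p\Big(\mathbf 1_{U_i^+(p)}\,z_i^+(p)+\mathbf 1_{U_i^-(p)}\,z_i^-(p)\Big),$$

so that $\Psi_k=\|z_k\|$. If entry $i$ indicates the cell $J$, define

$$G_i^+=\sum_{p<J}\big(z_i^+-z_{i-1}^+\big)(p)+\sum_{p\in J}z_i^+(p),\qquad G_i^-=\sum_{p>J}\big(z_i^--z_{i-1}^-\big)(p)+\sum_{p\in J}z_i^-(p).$$

If entry $i$ is blank, set $G_i^\pm=0$. We claim that

$$\mathbb E[\Psi_i-\Psi_{i-1}]\ge\mathbb E\big[\mathbf 1_{U_i^+}G_i^++\mathbf 1_{U_i^-}G_i^-\big]\ge\alpha\,\mathbb E[G_i^++G_i^-].\tag{13}$$

We check the positive parts; the negative parts are symmetric. The event $U_{i-1}^+(p)$ fails unless $p<J$. For $p\in J$ we have $U_i^+(p)=U_i^+$. For $p<J$ we have $U_{i-1}^+(p)=U_i^+(p)\supseteq U_i^+$. Conditionally on all the processes, the past and $p_t$, a round of the block with $p_t<J$ has a nonnegative expected effect on $z^+(p_t)$, by Jensen's inequality. This proves the first inequality, and it also shows that $\mathbb E[G_i^+\mid\mathcal F_i]\ge0$. Given $\mathcal F_i$, the play through block $i$ is independent of $U_i^+$. The second inequality follows because $r_i^+\ge\alpha$ at nonblank entries.

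**The gain in one block.** Using $2z^\pm=|z|\pm z$, we get for a nonblank entry

$$2(G_i^++G_i^-)=\|z_i\|-\|z_{i-1}\|+\sum_{p\in J}|z_{i-1}(p)|+\sum_{p\in J}|z_i(p)|+\sum_{t:\,p_t\in I\setminus J}\operatorname{sgn}(q_t-p_t)(y_t-p_t),\tag{14}$$

where $t$ ranges over the block. In expectation, each term of the last sum can be replaced by $|p_t-q_t|$.

Conditionally on the processes and on the play before the block,

$$\mathbb E\Big[\sum_{p\in J}|z_i(p)|+\sum_{t:\,p_t\notin J}|p_t-q_t|\Big]\ge\frac{\tau d}4.\tag{15}$$

Indeed, if the expected number of forecasts in $J$ is at least $\tau/2$, then Lemma 11 with $Z=\sum_{p\in J}z_{i-1}(p)$ bounds the expectation of the first sum below by $\sqrt\tau/70-\tau d/2=\tau d/2$. Otherwise the second sum has expectation at least $\frac\tau2\cdot\frac d2$.

Let $\mathrm{Out}_I$ be the sum of $|p_t-q_t|$ over stray rounds with $q_t\in I$. Let $J_*$ be the cell of the first nonblank entry, or the empty set if there is none. Sum (13) over $i$ and apply (14) and (15). Keep the term $\sum_{p\in J}|z_{i-1}(p)|$ only for the first block, and discard the nonnegative term $\|z_k\|$ on the right. This gives

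$$\mathbb E\|z_k\|\ge\mathbb E\Psi_0+\frac\alpha2\,\mathbb E\Big[\frac{N\tau d}4-\mathrm{Out}_I-\sum_{p\notin J_*}|z_0(p)|\Big].\tag{16}$$

**Errors inherited from earlier windows.** Let $f(p)$ equal $1$ to the left of $J_*$, $-1$ to its right, and $0$ on it. Set $f=0$ if $J_*$ is empty.

If the first nonblank entry is $i$, then

$$\Psi_0\ge\mathbf 1_{U_i^+}\sum_{p<J_*}z_0^+(p)+\mathbf 1_{U_i^-}\sum_{p>J_*}z_0^-(p).$$

If there is no such entry, then $\Psi_0=\|z_0\|$. The process is balanced and independent of $z_0$, so

$$\mathbb E\Psi_0\ge\frac\alpha2\,\mathbb E\Big[\sum_{p\notin J_*}|z_0(p)|+\sum_pf(p)z_0(p)\Big].$$

The first sum cancels the last term of (16). The second sum is linear in $z_0$, and $f$ depends only on the process. Its expectation is therefore at least $-\mathbb E\sum_t|p_t-q_t|$, where $t$ ranges over the earlier rounds with $p_t\in I$.

**Errors cancelled from later windows.** By Jensen's inequality, a later round with $p_t\in I$ lowers the conditional expectation of $\|z\|$ by at most $|p_t-q_t|$.

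Let $\mathrm{In}_I$ be the sum of $|p_t-q_t|$ over stray rounds with $p_t\in I$. This covers both the earlier and the later rounds. We conclude that the forecast values in $I$ contribute at least

$$\frac{\alpha\tau d}8\,\mathbb EN-\mathbb E\big[\mathrm{Out}_I+\mathrm{In}_I\big]$$

to $\mathbb EC_{T'}$.

**Summing over windows.** Each stray round is counted twice, and $\tau d=mn/70$. By (12),

$$2\,\mathbb EC_T\ge\frac{m^2}{560}\,n\alpha\,\mathbb EN-2\,\mathbb E\sum_{t\text{ stray}}|p_t-q_t|.$$

By Lemma 12, the first term on the right is at least a constant times $m^2(T/m^3)^\beta=m^{2-3\beta}T^\beta$. In a stray round $|p_t-q_t|\le5m(p_t-q_t)^2$, so by (11) the subtracted term is at most $(10m/\kappa)\,\mathbb ER_T$. When $m=1$ there are no stray rounds, and that term vanishes. ∎
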